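# Labels versus Regions in MCMC Targeting Multimodal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jumping Adaptive Multimodal Sampler of Pompe, Holmes and Łatuszyński gives each state one of $N$ random labels and runs a local Metropolis kernel conditionally on the label. We ask how fast these kernels can be made by the best choice of labels, and how much random labels gain over a partition into $N$ regions. Let $\lambda_{N+1}$ be the $(N+1)$-th smallest eigenvalue of $I-P$, where $P$ is the Metropolis kernel without labels. No labelling makes all local spectral gaps exceed $\lambda_{N+1}$. We prove that some partition into at most $N$ regions makes all of them at least $c\lambda_{N+1}/N$, with a universal $c>0$. Thus labels gain at most a factor of order $N$ over regions. Both factors $N$ are optimal, already for Gaussian proposals.

The partition theorem holds for every reversible Markov kernel on a general state space. For graphs it improves the spectral gap bound of order $\lambda_{N+1}^2/N^4$ that follows from the expander partition of Oveis Gharan and Trevisan.

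## 1. Introduction

A local Markov chain Monte Carlo (MCMC) kernel is slow on a multimodal target $\pi$ because the probabilities of the modes equilibrate slowly. Mode-jumping samplers leave that task to a separate move and require the local kernel only to mix within a mode. They must therefore specify which part of $\pi$ belongs to which mode.

Pompe, Holmes and Łatuszyński [14] point out that dividing the state space $\mathcal X$ into suitable regions is a hard problem in itself. Their Jumping Adaptive Multimodal Sampler (JAMS) avoids it by augmenting the state with a random label $i\in\{1,\dots,N\}$, which local moves preserve. Several labels may share the same part of $\mathcal X$. This design raises two questions.

1. How fast can the slowest local kernel be when the labels are chosen optimally?
2. Can overlapping labels achieve something that no partition into regions achieves?

A large gain in (2) is conceivable. Two components of the target may cross, or may both depend on the same narrow passage. Labels let them share such a passage, whereas a partition must assign each of its points to one region.

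We answer both questions up to a factor that depends only on $N$, and we determine the optimal order of this factor.

### 1.1. Other approaches

Explicit regions are used in regional adaptive MCMC [2] and in multi-domain sampling [18]. They also appear in decomposition bounds [3, 12, 17], which control the spectral gap of a chain through the gaps of its restrictions. Analogous bounds hold for mixtures [12, 15]. In these bounds a good decomposition is part of the input.

Koehler, Lee and Vuong [5, Lemma 9] show that a mixture of $N$ rapidly mixing components has at most $N$ small eigenvalues. Their argument gives the easy upper bound in Theorem 4.1 below. A converse with polynomial losses is mentioned in [9] as a justification for mixture assumptions. Higher-order Cheeger inequalities [10], recently sharpened in [11], relate small eigenvalues to disjoint sets that are hard to leave. Our questions concern mixing inside the sets, and the sets must cover the space.

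The closest result is due to Oveis Gharan and Trevisan [13, Theorem 1.5]. They partition a finite graph into at most $N$ parts, each with inner conductance $\Omega(\lambda_{N+1}/N^2)$. They also bound the outer conductances, which we do not consider; see [16] for recent algorithmic work on such two-sided guarantees. By Cheeger's inequality their parts have spectral gaps $\Omega(\lambda_{N+1}^2/N^4)$. The square matters for MCMC, since even a well-tuned random walk in dimension $d$ typically has $\lambda_{N+1}$ of order $1/d$. The star-shaped Example 1.10 of [13] exhibits a loss linear in $N$ for partitions.

### 1.2. Contribution

Let $\Lambda_N^{\rm lab}$ and $\Lambda_N^{\rm reg}$ be the best values of the smallest local spectral gap over labellings and over partitions, respectively. We prove that

$$
c\,\frac{\lambda_{N+1}}{N}\ \le\ \Lambda_N^{\rm reg}\ \le\ \Lambda_N^{\rm lab}\ \le\ \lambda_{N+1},
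$$

and that each of the last two inequalities can lose a factor of order $N$. There is no assumption on the dimension, the tails or the weights of the modes, and no separation between $\lambda_N$ and $\lambda_{N+1}$ is needed.

The first inequality is the main result. To our knowledge, a bound for partitions that is linear in $\lambda_{N+1}$ has not been obtained before, with any dependence on $N$. As in [13], we first find cores and then distribute the rest of the space among them. The distribution step rests on a splitting theorem for ground state energies that loses no constant factor.

Section 2 defines the quantities above. Section 3 treats general reversible kernels, and Section 4 applies the results to JAMS. Section 5 gives the extremal example and Section 6 discusses limitations. All proofs are in Supplementary Material A.

## 2. Labels and regions in JAMS

### 2.1. Local kernels

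Let $\pi$ be a probability density on $\mathcal X=\mathbb R^d$. JAMS targets

$$
\tilde\pi(x,i)=\pi(x)r_i(x),\qquad r_i(x)=\frac{w_iQ_i(x)}{\sum_{j=1}^N w_jQ_j(x)}, \tag{2.1}
$$

where the $w_i$ are weights and the $Q_i$ are probability densities. In [14] the $Q_i$ are elliptical; here they may be arbitrary. A *labelling* is thus a family of measurable functions $r_1,\dots,r_N\ge0$ with $\sum_i r_i=1$ and $\int r_i\,d\pi>0$. Every labelling arises from (2.1), with $w_i=\int r_i\,d\pi$ and $Q_i=\pi r_i/w_i$. A partition into *regions* is the special case $r_i=\mathbf 1_{A_i}$.

Fix a symmetric proposal density $R(x,y)$. The local move for a label $r$ is the Metropolis kernel targeting $\pi r$. Its unnormalised Dirichlet form is

$$
\mathcal E^r(f)=\frac12\iint (f(x)-f(y))^2\min\{\pi(x)r(x),\pi(y)r(y)\}\,R(x,y)\,dx\,dy .
$$

Its spectral gap $\operatorname{Gap}(r)$ is the supremum of all $g\ge0$ such that

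$$
g\inf_{a\in\mathbb R}\int (f-a)^2r\,d\pi\le\mathcal E^r(f)\qquad\text{for all } f\in L^2(\pi).
$$

**Definition 2.1.** $\Lambda_N^{\rm lab}$ is the supremum of $\min_i\operatorname{Gap}(r_i)$ over labellings with $N$ labels. $\Lambda_N^{\rm reg}$ is the same supremum over partitions into at most $N$ regions.

Dividing a label into two equal halves does not change its gap, so $\Lambda_N^{\rm reg}\le\Lambda_N^{\rm lab}$.

Let $P$ be the Metropolis kernel targeting $\pi$ itself and let $\mathcal E$ be its Dirichlet form. Norms and inner products are those of $L^2(\pi)$. Put

$$
\lambda_k=\lambda_k(P)=\inf_{\dim E=k}\ \sup_{f\in E\setminus\{0\}}\frac{\mathcal E(f)}{\|f\|^2}, \tag{2.2}
$$

where $E$ ranges over subspaces of $L^2(\pi)$. Then $\lambda_1=0$ and $\lambda_2$ is the spectral gap of $P$. The spectrum need not be discrete.

### 2.2. Further comments

Labels must be allowed to become very small. If $r\ge\delta>0$ everywhere, then $\mathcal E^r\le\mathcal E$ gives

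$$
\operatorname{Gap}(r)\le\lambda_2/\delta .
$$

Condition d) of [14, Theorem 4.2], which holds for $t$ densities with common degrees of freedom, implies such a lower bound on every label. Each label then retains a faint copy of every other mode. These copies may go unvisited in a run of moderate length, but they limit the spectral gap. This is our reason for optimising over all labellings.

## 3. Partitioning reversible Markov kernels

In this section $(\mathcal X,\pi)$ is any probability space with $\dim L^2(\pi)>N$, and $P$ is any $\pi$-reversible Markov kernel. Write $J(dx,dy)=\pi(dx)P(x,dy)$ and

$$
\mathcal E_A(f)=\frac12\int_{A\times A}(f(x)-f(y))^2\,J(dx,dy),\qquad \mathcal E=\mathcal E_{\mathcal X}.
$$

Define $\lambda_k$ by (2.2). Let $\operatorname{Gap}(A)$ be the supremum of all $g\ge0$ with $g\inf_a\int_A(f-a)^2d\pi\le\mathcal E_A(f)$ for every $f$. This is the spectral gap of the chain on $A$ that rejects all moves leaving $A$. For a Metropolis kernel it equals $\operatorname{Gap}(\mathbf 1_A)$.

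### 3.1. Theoretical results for the class

**Theorem 3.1 (Partition into rapidly mixing regions).** There is a measurable partition of $\mathcal X$ into $m\le N$ sets $A_1,\dots,A_m$ of positive measure such that

$$
\operatorname{Gap}(A_j)\ge 2^{-50}\,\frac{\lambda_{N+1}}N\qquad\text{for } j=1,\dots,m.
$$

We have not tried to optimise the constant. The proof uses the following result, in which $V_j$ can be thought of as a rate of absorption into the $j$-th core.

**Theorem 3.2 (Splitting).** Let $O\subseteq\mathcal X$ be measurable and let $V_1,\dots,V_m\ge0$ be bounded measurable functions on $O$. Suppose that

$$
\mathcal E_O(f)+\int_O\sum_{j}V_jf^2\,d\pi\ge\mu\int_Of^2\,d\pi\qquad\text{for all } f\in L^2(\pi).
$$

Let $\mu_1,\dots,\mu_m\ge0$ satisfy $\sum_j\mu_j<\mu$. Then $O$ has a measurable partition into sets $O_1,\dots,O_m$, possibly empty, such that

$$
\mathcal E_{O_j}(f)+\int_{O_j}V_jf^2\,d\pi\ge\mu_j\int_{O_j}f^2\,d\pi\qquad\text{for all } j \text{ and } f\in L^2(\pi).
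$$

Taking $O$ to be a single point shows that $\sum_j\mu_j>\mu$ cannot be allowed.

**Corollary 3.3.** Consider a finite weighted graph with positive degrees and more than $N$ vertices. Suppose that the $(N+1)$-th eigenvalue $\lambda_{N+1}$ of its normalised Laplacian is positive. Then the vertices can be partitioned into at most $N$ parts, each of which is a single vertex or induces a subgraph with normalised spectral gap at least $2^{-50}\lambda_{N+1}/N$.

In exact arithmetic, the partition can be found with $O(N\log 2N)$ symmetric eigendecompositions, matrix inversions and minimum cut computations, and polynomially many further operations.

### 3.2. Overview of the construction

Assume that $\lambda:=\lambda_{N+1}>0$, since otherwise Theorem 3.1 is trivial. Let $(X_n)$ be the chain with kernel $P$. Let $\tau$ be independent of it, with $\mathbb P(\tau=n)=\lambda(1+\lambda)^{-n-1}$ for $n\ge0$. For measurable $S\subseteq U$ put

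$$
K_U(x,S)=\mathbb P_x(X_0,\dots,X_\tau\in U,\ X_\tau\in S),\qquad
\partial_U(S)=\pi(S)-\int_SK_U(x,S)\,\pi(dx).
$$

We apply Cheeger's inequality only to the kernels $K_U$. Their relevant conductances do not involve $\lambda$, so $\lambda$ is never squared.

**Algorithm 1: construction of the regions.**

1. Set $U=\mathcal X$ and $m=0$.
2. While some $S\subseteq U$ satisfies $\partial_U(S)<\pi(S)/8$:
   - increase $m$ by one;
   - obtain a set $C_m\subseteq S$ and a number $n_m\ge1$ from Lemma 7.5;
   - put $u_m=2^{17}n_m^{1/2}K_U\mathbf 1_{C_m}$ and define the *core* $B_m=\{u_m>1\}$;
   - replace $U$ by $U\cap\{u_m\le1/2\}$.
3. On $O=\mathcal X\setminus\bigcup_jB_j$ put $V_j(x)=\int_{B_j}(u_j(y)-u_j(x))\,P(x,dy)$.
4. Split $O$ by Theorem 3.2 with $\mu_j=2^{-14}\lambda n_j/N$.
5. Return $A_j=B_j\cup O_j$ for $j=1,\dots,m$.

The numbers $n_j$ satisfy $\sum_jn_j\le2N$. Mixing inside core $j$ costs a factor of order $n_j$, and Step 4 costs a factor of order $N/n_j$. A slower core thus receives a larger share in the splitting, and the total loss is of order $N$ for every region.

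Several tools are borrowed. Passing to a power of the kernel before using conductance is a known device; see for example [6]. The search for a core combines recursive sparse cuts [4] with improvement by minimum cuts [7]. Its progress is measured by the mass of the spectral embedding used in [10].

## 4. Spectral gaps of the Jumping Adaptive Multimodal Sampler

We return to the setting of Section 2. The following theorem answers questions (1) and (2).

**Theorem 4.1.** For every target density, every symmetric proposal density and every $N\ge1$,

$$
2^{-50}\,\frac{\lambda_{N+1}}N\le\Lambda_N^{\rm reg}\le\Lambda_N^{\rm lab}\le\lambda_{N+1}.
$$

In particular, $\Lambda_N^{\rm lab}\le2^{50}N\,\Lambda_N^{\rm reg}$.

For instance, suppose that $\pi$ is a mixture of $N$ components, on each of which the Metropolis kernel has gap at least $g$. However the components overlap and whatever their weights, there is a partition into at most $N$ regions with gaps at least $2^{-50}g/N$.

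Now add the jumps. Use the regions of Theorem 3.1 as labels and let

$$
\tilde P=(1-\epsilon)\tilde P_L+\epsilon\tilde P_J,
$$

where $\epsilon\in(0,1)$, $\tilde P_L$ makes local moves and $\tilde P_J$ is any $\tilde\pi$-reversible kernel. Let $\bar P(i,k)$ be the probability, in stationarity, that the next label is $k$ given that the current label is $i$. The usual decomposition argument [3, 12] gives the following.

**Corollary 4.2.** If there are at least two regions, then

$$
2^{-54}(1-\epsilon)\,\frac{\lambda_{N+1}(P)}N\,\lambda_2(\bar P)\le\lambda_2(\tilde P)\le\lambda_2(\bar P).
$$

**Remark 4.3.** JAMS allows a different symmetric proposal $R_i$ for each label. Suppose that the resulting local gaps are all at least $g$. With the common proposal $N^{-1}\sum_iR_i$, the same labels have gaps at least $g/N$. Theorem 4.1 then provides regions with gaps at least $2^{-50}g/N^2$ for this common proposal.

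## 5. Example

The following target develops the star-shaped graph of [13, Example 1.10]. It has $N$ heavy *wells* and many light *hubs*, and each hub communicates with every well.

Fix $M\ge N\ge1$ and put $H=M+1$, $d=N+H$ and $\eta=1/(4d)$. With $e_i$ the standard basis of $\mathbb R^d$, let

$$
z_i=e_i-\frac1N\sum_{k\le N}e_k\quad(i\le N),\qquad z_i=e_i-\frac1H\sum_{k>N}e_k\quad(i>N).
$$

Distinct points of the same group have squared distance $2$. Points of different groups have squared distance $2-1/N-1/H\in(0,2)$.

Let $W_i$ be the ball of radius $\rho$ about $z_i$, and let $v$ be its volume. The first $N$ balls are the wells and the others are the hubs. The target is uniform on each ball, with mass $(1-\eta)/N$ on each well and $\eta/H$ on each hub.

Let $R(x,\cdot)$ be the $\mathcal N(x,\sigma^2I_d)$ density and put $\alpha=vR(z_1,z_{N+1})$. Choose first $\sigma$ and then $\rho$ so small that the balls are disjoint and

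$$
vR(x,y)\ \begin{cases}\ge N\alpha&\text{if } x,y \text{ lie in the same ball},\\ \in[\alpha/2,\,2\alpha]&\text{if one lies in a well and the other in a hub},\\ \le\eta\alpha&\text{if they lie in two different wells or two different hubs.}\end{cases}\tag{5.1}
$$

**Theorem 5.1.** For this Gaussian Random Walk Metropolis kernel:

- (a) $\lambda_{N+1}\ge N\alpha/2$ and $\Lambda_N^{\rm lab}\le4\alpha$;
- (b) $\Lambda_{N+1}^{\rm lab}\ge N\alpha/2$ and $\Lambda_M^{\rm reg}\le10\alpha$.

By (a), even the best labels can fall short of $\lambda_{N+1}$ by a factor $N/8$. By (b) with $M=N+1$, labels can beat the same number of regions by a factor $N/20$. Since $M$ is arbitrary, the order of the loss in Theorem 3.1 cannot be reduced by allowing more regions, as long as their number depends only on $N$.

## 6. Summary and discussion

The single number $\lambda_{N+1}$ determines, up to a factor of order $N$, how well the local kernels of JAMS can perform. Regions always attain this level. The advantage of random labels over regions is at most of order $N$ in any dimension, and it can be that large.

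On a continuous space these are existence results. The regions may be complicated, and we do not claim that an adaptive algorithm can learn them efficiently. The results also leave the design of jumps open, as the factor $\lambda_2(\bar P)$ in Corollary 4.2 shows.

In the example, one extra label removes the loss, while extra regions do not. We do not know the best general lower bound on $\Lambda_{2N}^{\rm lab}/\lambda_{N+1}$.

---

# Supplementary Material A

## 7. Proofs for Section 3

Pointwise relations and inclusions are understood up to $\pi$-null sets. For a measure $G$ on pairs, write $G(S,T)=G(S\times T)$. Put

$$
\Delta_Af(x)=\int_A(f(y)-f(x))\,P(x,dy),\qquad \Delta=\Delta_{\mathcal X}=P-I .
$$

We start with three standard facts, which we prove for completeness.

**Lemma 7.1 (Minimum cuts).** Let $G$ be a finite measure on $S\times S$ and let $b\in L^1(\pi)$. Then $\Phi(T)=G(S\setminus T,T)+\int_Tb\,d\pi$ attains its infimum over measurable $T\subseteq S$.

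*Proof.* The function $\Phi$ is bounded, continuous along monotone sequences of sets, and satisfies $\Phi(T\cap T')+\Phi(T\cup T')\le\Phi(T)+\Phi(T')$. Hence $e=\Phi-\inf\Phi$ satisfies $e(T\cap T')\le e(T)+e(T')$. Choose $T_n$ with $e(T_n)\le2^{-n}$. Then $e(\bigcap_{n\ge k}T_n)\le2^{1-k}$, so $\bigcup_k\bigcap_{n\ge k}T_n$ is a minimiser. ∎

**Lemma 7.2 (Cheeger's inequality; cf. [8]).** Let $P'$ be a $\pi$-reversible sub-Markov kernel, let $\mathcal D(g)=\langle g,(I-P')g\rangle$, and let $\theta>0$. Suppose that $g\ge0$ belongs to $L^2(\pi)$ and that $\mathcal D(\mathbf 1_T)\ge\theta\pi(T)$ for every $T=\{g>s\}$ with $s>0$. Then $\mathcal D(g)\ge\frac12\theta^2\|g\|^2$.

*Proof.* Integrating the hypothesis with respect to $s^2$ and applying the Cauchy–Schwarz inequality gives

$$
\theta\|g\|^2\le\frac12\iint|g(x)^2-g(y)^2|\,\pi(dx)P'(x,dy)+\int g^2(1-P'\mathbf 1)\,d\pi\le\mathcal D(g)^{1/2}\big(2\|g\|^2\big)^{1/2}.\qquad∎
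$$

We shall twice use the discrete Picone inequality (see [1]): for $\varphi>0$,

$$
(\varphi(x)-\varphi(y))\left(\frac{f(x)^2}{\varphi(x)}-\frac{f(y)^2}{\varphi(y)}\right)\le(f(x)-f(y))^2. \tag{7.1}
$$

After expansion, this is the inequality between the arithmetic and geometric means.

**Lemma 7.3.** Let $E\subseteq\mathcal X\times\mathcal X$ be symmetric and measurable. Let $h:\mathcal X\to[0,1]$ and bounded functions $a,b\ge0$ satisfy

$$
\int\mathbf 1_E(x,y)(h(y)-h(x))\,P(x,dy)\ge a(x)-b(x).
$$

Then for every $f\in L^2(\pi)$,

$$
\int af^2\,d\pi\le\int_E(f(x)-f(y))^2\,dJ+2\int bf^2\,d\pi .
$$

*Proof.* Integrate (7.1) over $E$ with $\varphi=2-h\in[1,2]$. By symmetry,

$$
\frac12\int_E(f(x)-f(y))^2\,dJ\ge\int\frac{a-b}{\varphi}f^2\,d\pi\ge\int\Big(\frac a2-b\Big)f^2\,d\pi.\qquad∎
$$

### Proof of Theorem 3.2

The case $m=1$ is trivial, and it suffices to treat $m=2$. For larger $m$, split $V_1$ from $V_2+\dots+V_m$, giving the latter a level strictly between $\mu_2+\dots+\mu_m$ and $\mu-\mu_1$, and use induction.

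*Step 1: a flow.* The operator

$$
\mathcal H=-\Delta_O+V_1+V_2-\mu_1-\mu_2
$$

on $L^2(O,\pi)$ is bounded and self-adjoint, and $\mathcal H\ge\mu-\mu_1-\mu_2>0$. Let $\varphi=\mathcal H^{-1}\mathbf 1$. The positive and negative parts of $\varphi$ satisfy $\langle\mathcal H\varphi_+,\varphi_-\rangle\le0$, so

$$
0\le\int\varphi_-\,d\pi=\langle\mathcal H\varphi,\varphi_-\rangle\le-\langle\mathcal H\varphi_-,\varphi_-\rangle .
$$

Thus $\varphi\ge0$. It follows that $1=\mathcal H\varphi\le(1+V_1+V_2)\varphi$, so $\varphi$ is bounded away from zero.

Define a finite measure on $O\times O$ and two integrable functions by

$$
G(dx,dy)=(\varphi(x)-\varphi(y))_+\,J(dx,dy),\qquad b_j=(\mu_j-V_j)\varphi .
$$

By the symmetry of $J$, every measurable $D\subseteq O$ satisfies

$$
G(D,O\setminus D)-G(O\setminus D,D)=-\int_D\Delta_O\varphi\,d\pi=\int_D(1+b_1+b_2)\,d\pi. \tag{7.2}
$$

*Step 2: a cut.* By Lemma 7.1, choose $O_1\subseteq O$ minimising

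$$
\Phi(T)=G(O\setminus T,T)+\int_Tb_1\,d\pi,
$$

and let $O_2=O\setminus O_1$. For $S\subseteq O_1$,

$$
0\le\Phi(O_1\setminus S)-\Phi(O_1)=G(S,O_1\setminus S)-G(O_2,S)-\int_Sb_1\,d\pi .
$$

By (7.2),

$$
\Phi(O\setminus D)=G(O\setminus D,D)+\int_D(1+b_2)\,d\pi+\int_Ob_1\,d\pi .
$$

So $O_2$ minimises a function of the same form as $\Phi$, with $1+b_2$ in place of $b_1$, and the same comparison applies to it. We conclude that

$$
\int_Sb_j\,d\pi\le G(S,O_j\setminus S)\qquad\text{for all measurable } S\subseteq O_j,\quad j=1,2. \tag{7.3}
$$

*Step 3: from sets to functions.* Let $f$ be bounded and put $g=f^2/\varphi$. Apply (7.3) to $S=O_j\cap\{g>s\}$ and integrate over $s>0$. With (7.1) this gives

$$
\begin{aligned}
\int_{O_j}(\mu_j-V_j)f^2\,d\pi&\le\int_{O_j\times O_j}(g(x)-g(y))_+(\varphi(x)-\varphi(y))_+\,dJ\\
&\le\int_{O_j\times O_j}\mathbf 1_{\{\varphi(x)>\varphi(y)\}}(f(x)-f(y))^2\,dJ\le\mathcal E_{O_j}(f).
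\end{aligned}
$$

The inequality extends to $L^2(\pi)$ by density. ∎

### The kernels $K_U$

Each $K_U$ is a $\pi$-reversible sub-Markov kernel, and $K_B\le K_U$ when $B\subseteq U$. On $L^2(U,\pi)$ we have $K_U=\lambda(\lambda+L_U)^{-1}$, where $L_U=\mathbf 1_U(I-P)\mathbf 1_U$. Since $s/(\lambda+s)\le s/\lambda$ for $s\ge0$, the spectral theorem gives

$$
\langle g,(I-K_U)g\rangle\le\mathcal E(g)/\lambda\qquad\text{if } g=0 \text{ outside } U. \tag{7.4}
$$

The kernel $K_B$ is dominated by the law at time $\tau$ of the chain that rejects moves leaving $B$. The same spectral inequality for that chain gives

$$
\frac12\iint(f(x)-f(y))^2\,\pi(dx)K_B(x,dy)\le\mathcal E_B(f)/\lambda. \tag{7.5}
$$

If $C\subseteq U$ and $h=K_U\mathbf 1_C$, then

$$
\Delta h\ge\lambda(h-\mathbf 1_C)\qquad\text{on }\mathcal X. \tag{7.6}
$$

Indeed, equality holds on $U$, while outside $U$ the right side is zero and $\Delta h=Ph\ge0$.

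Let $\Pi$ be the spectral projection of $I-P$ on $[0,\lambda)$. Its rank is at most $N$. Otherwise the projection on $[0,\lambda']$ would have rank greater than $N$ for some $\lambda'<\lambda$, contradicting (2.2). Take an orthonormal basis $(\psi_i)$ of the range of $\Pi$ and define the measure

$$
\kappa(S)=2\int_S\sum_i\psi_i^2\,d\pi,\qquad\text{so that }\kappa(\mathcal X)\le2N.
$$

Call $S$ a *trap* if $\partial_{\mathcal X}(S)<\pi(S)/4$. Note that $\partial_{\mathcal X}(S)\le\partial_U(S)$ whenever $S\subseteq U$.

**Lemma 7.4.** Every trap $S$ has $\kappa(S)>1$. There are no $N+1$ pairwise disjoint traps.

*Proof.* By the spectral theorem,

$$
\langle f,(I-K_{\mathcal X})f\rangle\ge\tfrac12\big(\|f\|^2-\|\Pi f\|^2\big).
$$

For the indicator of a trap this yields $\|\Pi\mathbf 1_S\|^2>\pi(S)/2$. The Cauchy–Schwarz inequality gives $\|\Pi\mathbf 1_S\|^2\le\pi(S)\kappa(S)/2$, which proves the first claim.

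Given $N+1$ disjoint traps, choose a nonzero $f=\sum_ic_i\mathbf 1_{S_i}$ with $\Pi f=0$. At most two terms contribute to any difference $f(x)-f(y)$. Hence

$$
\tfrac12\|f\|^2\le\langle f,(I-K_{\mathcal X})f\rangle\le2\sum_ic_i^2\,\partial_{\mathcal X}(S_i)<\tfrac12\|f\|^2,
$$

a contradiction. ∎

### Construction of one core

**Lemma 7.5.** Suppose that $S\subseteq U$ and $\partial_U(S)<\pi(S)/8$. Then there are a trap $C\subseteq S$ and a number $n$ with $1\le n\le\kappa(C)$ such that the following holds. Put

$$
u=2^{17}n^{1/2}K_U\mathbf 1_C,\qquad B=\{u>1\},\qquad V(x)=\int_B(u(y)-u(x))\,P(x,dy)\quad(x\notin B).
$$

- (a) $C\subseteq B\subseteq U$, and $\Delta u\ge\lambda u$ outside $B$.
- (b) For every measurable $A\supseteq B$ and every $f\in L^2(\pi)$ with $\int_Cf\,d\pi=0$,

$$
\lambda\int_Bf^2\,d\pi+\int_{A\setminus B}Vf^2\,d\pi\le2^{35}n\,\mathcal E_A(f).
$$

*Proof. Step 1: choice of $C$.* Write $G(dx,dy)=\pi(dx)K_U(x,dy)$ and $\ell_k=(1+2^{-k/4})/8$ for integers $k\ge0$. Call $(S',k)$ *admissible* if

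$$
S'\subseteq S,\qquad\kappa(S')\le2^k,\qquad\partial_U(S')<\ell_k\pi(S').
$$

In that case $S'$ is a trap, so $k\ge1$ by Lemma 7.4. The pair $(S,\lceil\log_2 2N\rceil)$ is admissible.

Given an admissible pair $(S',k)$, let $C\subseteq S'$ minimise

$$
\Phi(T)=\partial_U(T)-\ell_k\pi(T)=G(S'\setminus T,T)+\int_T\big(1-\ell_k-K_U(x,S')\big)\,\pi(dx).
$$

It exists by Lemma 7.1. Since $\Phi(C)\le\Phi(S')<0$, the pair $(C,k)$ is admissible. For $T\subseteq C$ we have $\Phi(T)+\Phi(C\setminus T)-\Phi(C)=2G(T,C\setminus T)$. Minimality of $C$ therefore implies

$$
\Phi(T)\le2G(T,C\setminus T)\qquad\text{for all } T\subseteq C. \tag{7.7}
$$

Put $n=2^{k-1}$ and $\theta=2^{-7}n^{-1/4}$. As $1-2^{-1/4}>1/8$, we have $\ell_k+2\theta\le\ell_{k-1}$. We stop if $\kappa(C)>n$ and

$$
\frac12\int_{C\times C}(f(x)-f(y))^2\,dG\ge\frac{\theta^2}2\int_Cf^2\,d\pi\qquad\text{whenever }\int_Cf\,d\pi=0. \tag{7.8}
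$$

Otherwise we find an admissible pair with index $k-1$. If $\kappa(C)\le n$, the pair $(C,k-1)$ is admissible.

Suppose instead that $f$ violates (7.8), and let $q$ be a median of $f$ on $C$. The energies of $(f-q)_+$ and $(f-q)_-$ add up to at most that of $f$, and their squared norms on $C$ add up to at least $\int_Cf^2d\pi$. So one of these two functions also violates the inequality in (7.8). Apply Lemma 7.2 to it, using the kernel $K_U$ on $C$ completed to a Markov kernel by holding. We obtain a level set $T\subseteq C$ with

$$
G(T,C\setminus T)<\theta\pi(T)\le\theta\pi(C\setminus T).
$$

By (7.7), both $T'=T$ and $T'=C\setminus T$ satisfy $\partial_U(T')<\ell_{k-1}\pi(T')$. One of them has $\kappa(T')\le2^{k-1}$, and then $(T',k-1)$ is admissible.

The index cannot reach zero, so the procedure stops after at most $\lceil\log_2 2N\rceil$ rounds. Fix the final $C$, $k$, $n$ and $\theta$. Put

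$$
h=K_U\mathbf 1_C,\qquad t=\theta^2/8=2^{-17}n^{-1/2},
$$

so that $u=h/t$ and $B=\{h>t\}$.

*Step 2: proof of (a).* For $T\subseteq C$, (7.7) gives

$$
2\int_Th\,d\pi\ge2G(T,C\setminus T)+G(T,T)\ge\Phi(T)+G(T,T)=(1-\ell_k)\pi(T)\ge\tfrac34\pi(T).
$$

Thus $h\ge3/8>t$ on $C$, so $C\subseteq B$. Since $h$ vanishes outside $U$, we have $B\subseteq U$. The last claim of (a) follows from (7.6).

*Step 3: paths that leave $B$.* The quantity $(K_U-K_B)(x,C)$ is the probability of a path that stays in $U$, visits $U\setminus B$ and ends in $C$. Stop the path at its first visit to $U\setminus B$, where $h\le t$. The strong Markov property and the lack of memory of $\tau$ show that

$$
(K_U-K_B)(x,C)\le t.
$$

The kernel $K_U-K_B$ is nonnegative and reversible, so its contribution to the left side of (7.8) is at most $2t\int_Cf^2d\pi$. The contribution of $K_B$ is bounded by (7.5). Since $\theta^2/2=4t$, we obtain

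$$
\lambda\int_Cf^2\,d\pi\le\frac{\mathcal E_B(f)}{2t}\qquad\text{whenever }\int_Cf\,d\pi=0. \tag{7.9}
$$

*Step 4: proof of (b).* Let $E=(A\times B)\cup(B\times A)$. If $x\in B$ and $y\notin A$, then $h(y)<h(x)$. Hence, by (7.6),

$$
\Delta_Ah\ge\Delta h\ge\lambda t-\lambda\mathbf 1_C\qquad\text{on } B.
$$

On $A\setminus B$ we have $\Delta_Bh=tV\ge0$. Lemma 7.3 therefore applies with $a=t(\lambda\mathbf 1_B+V\mathbf 1_{A\setminus B})$ and $b=\lambda\mathbf 1_C$. Together with (7.9) it gives

$$
t\left(\lambda\int_Bf^2\,d\pi+\int_{A\setminus B}Vf^2\,d\pi\right)\le2\mathcal E_A(f)+2\lambda\int_Cf^2\,d\pi\le\frac2t\,\mathcal E_A(f).
$$

Since $2/t^2=2^{35}n$, this is (b). ∎

### Proof of Theorem 3.1

Run Steps 1 and 2 of Algorithm 1. At least one core is produced, because $\partial_{\mathcal X}(\mathcal X)=0$. Each core lies in the current $U$ and is then removed from it, so the cores are disjoint. Each contains a trap. By Lemma 7.4 the loop ends with $m\le N$ cores, and

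$$
\sum_jn_j\le\sum_j\kappa(C_j)\le2N. \tag{7.10}
$$

Put $\chi=\max_ju_j$. Then $O=\{\chi\le1\}$, the final set $U$ equals $\{\chi\le1/2\}$, and $\chi=u_j$ on $B_j$. The stopping condition says that $\partial_U(S)\ge\pi(S)/8$ for all $S\subseteq U$. Applying Lemma 7.2 and (7.4) to $|g|$, we get

$$
\lambda\|g\|^2\le128\,\mathcal E(g)\qquad\text{if } g=0\text{ outside } U. \tag{7.11}
$$

*Step 1: the hypothesis of Theorem 3.2.* The functions $V_j$ are bounded and nonnegative on $O$. Write

$$
V=\sum_jV_j,\qquad\mathcal R(f)=\mathcal E_O(f)+\int_OVf^2\,d\pi .
$$

Let $x\in O$ and choose $j$ with $\chi(x)=u_j(x)$. Lemma 7.5(a) gives $\Delta\chi(x)\ge\Delta u_j(x)\ge\lambda\chi(x)$. For every $i$ we also have $\Delta_{B_i}\chi(x)\le V_i(x)$, because $\chi=u_i$ on $B_i$ and $\chi(x)\ge u_i(x)$. Therefore

$$
\Delta_O\chi\ge\lambda\chi-V\qquad\text{on } O.
$$

Put $\Gamma(x)=\int_O(\chi(y)-\chi(x))^2P(x,dy)$. Since $0\le\chi\le1$ on $O$,

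$$
\Delta_O(\chi^2)=\Gamma+2\chi\,\Delta_O\chi\ge\Gamma+2\lambda\chi^2-2V\qquad\text{on } O.
$$

Lemma 7.3 with $E=O\times O$ and $h=\min(\chi^2,1)$ yields

$$
\int_O(\Gamma+2\lambda\chi^2)f^2\,d\pi\le4\mathcal R(f). \tag{7.12}
$$

Now let $g=(1-2\chi)_+f$, which vanishes outside $U$. For $x,y\in O$,

$$
(g(x)-g(y))^2\le2(f(x)-f(y))^2+8f(x)^2(\chi(x)-\chi(y))^2 .
$$

For $x\in U$ and $y\in B_j$ we have $u_j(y)-u_j(x)\ge1/2$, so $P(x,\mathcal X\setminus O)\le2V(x)$ on $U$. Consequently,

$$
\mathcal E(g)=\mathcal E_O(g)+\int_Ug(x)^2P(x,\mathcal X\setminus O)\,\pi(dx)\le2\mathcal R(f)+4\int_O\Gamma f^2\,d\pi\le18\,\mathcal R(f).
$$

Finally, $f^2\le2g^2+8\chi^2f^2$ on $O$. By (7.11) and (7.12),

$$
\lambda\int_Of^2\,d\pi\le(2\cdot128\cdot18+16)\,\mathcal R(f)=4624\,\mathcal R(f).
$$

*Step 2: the regions.* Take $\mu=\lambda/4624$ and $\mu_j=2^{-14}\lambda n_j/N$. By (7.10), $\sum_j\mu_j\le2^{-13}\lambda<\mu$, so Theorem 3.2 provides $O_1,\dots,O_m$. The sets $A_j=B_j\cup O_j$ partition $\mathcal X$. Each contains a trap and so has positive measure.

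Fix $j$ and $f\in L^2(\pi)$, and subtract a constant so that $\int_{C_j}f\,d\pi=0$. Lemma 7.5(b) with $A=A_j$ gives

$$
\int_{B_j}f^2\,d\pi\le\frac{2^{35}n_j}\lambda\,\mathcal E_{A_j}(f)\le\frac{2^{36}N}\lambda\,\mathcal E_{A_j}(f).
$$

Theorem 3.2 and the same lemma give

$$
\int_{O_j}f^2\,d\pi\le\frac1{\mu_j}\left(\mathcal E_{O_j}(f)+\int_{O_j}V_jf^2\,d\pi\right)\le\frac{2^{14}N}{\lambda n_j}\,(1+2^{35}n_j)\,\mathcal E_{A_j}(f).
$$

Adding the two bounds and using $n_j\ge1$, we obtain $\int_{A_j}f^2d\pi\le2^{50}N\lambda^{-1}\mathcal E_{A_j}(f)$. ∎

### Proof of Corollary 3.3

Apply Theorem 3.1 to the random walk on the graph, for which $I-P$ is similar to the normalised Laplacian. A part $A$ with at least two vertices has positive gap and is therefore connected. The Rayleigh quotient of its induced subgraph differs from the one defining $\operatorname{Gap}(A)$ only in that the denominator uses the induced degrees. These are no larger than the original degrees, so the induced gap is at least $\operatorname{Gap}(A)$.

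On a finite space, the minimisation in Lemma 7.1 is a minimum cut problem with one added source and one added sink. This also covers the test in Step 2 of Algorithm 1. One eigendecomposition gives $\lambda$ and $\kappa$, and each $K_U$ requires one inversion. Each of the $O(\log2N)$ rounds in Lemma 7.5 requires a minimum cut, an eigendecomposition to test (7.8), and a scan of level sets. Theorem 3.2 requires $m-1$ inversions and minimum cuts. ∎

## 8. Proofs for Section 4

### Proof of Theorem 4.1

The first inequality is Theorem 3.1, and the second was noted after Definition 2.1. For the third we follow [5, Lemma 9].

A sum of minima is at most the minimum of the sums, so $\sum_i\mathcal E^{r_i}\le\mathcal E$ for every labelling. Every subspace of dimension $N+1$ contains some $f\ne0$ with $\int fr_i\,d\pi=0$ for all $i$. For this $f$,

$$
\mathcal E(f)\ge\sum_i\operatorname{Gap}(r_i)\int f^2r_i\,d\pi\ge\min_i\operatorname{Gap}(r_i)\,\|f\|^2 .
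$$

The claim follows from (2.2). ∎

### Proof of Corollary 4.2

The label is now a function of $x$, so we identify $\tilde\pi$ with $\pi$. Let $\tilde{\mathcal E}$ be the Dirichlet form of $\tilde P$. Its restriction to functions of the label is the Dirichlet form of $\bar P$, which proves the upper bound.

Put $g=2^{-50}(1-\epsilon)\lambda_{N+1}/N$ and $\bar g=\lambda_2(\bar P)$. Both are at most $2$. Let $f$ have mean zero and let $\bar f$ be its conditional expectation given the label. Since $\tilde{\mathcal E}\ge(1-\epsilon)\sum_j\mathcal E_{A_j}$, Theorem 3.1 gives

$$
g\|f-\bar f\|^2\le\tilde{\mathcal E}(f).
$$

Moreover,

$$
\bar g\|\bar f\|^2\le\tilde{\mathcal E}(\bar f)\le2\tilde{\mathcal E}(f)+4\|f-\bar f\|^2 .
$$

Hence $g\bar g\|f\|^2\le(\bar g+2g+4)\,\tilde{\mathcal E}(f)\le16\,\tilde{\mathcal E}(f)$. ∎

## 9. Proofs for Section 5

### Proof of Theorem 5.1

Let $q=\eta N/(H(1-\eta))<1$ be the ratio of the density on a hub to the density on a well.

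*(a)* Suppose that $f$ has mean zero on every well. By (5.1), the pairs inside a well $W_k$ contribute at least $N\alpha\int_{W_k}f^2d\pi$ to $\mathcal E(f)$. The pairs joining a hub $W_i$ to any one well contribute at least $(\alpha/2)\int_{W_i}f^2d\pi$. Summing gives $\mathcal E(f)\ge(N\alpha/2)\|f\|^2$ on a subspace of codimension $N$. Thus $\lambda_{N+1}\ge N\alpha/2$.

Now suppose that $r_1,\dots,r_N$ all have gaps greater than $4\alpha$. Write

$$
\nu_j(D)=\int_Dr_j\,d\pi,\qquad p_{jk}=\nu_j(W_k)/\nu_j(\mathcal X).
$$

For a well $W_k$,

$$
\inf_a\int(\mathbf 1_{W_k}-a)^2\,d\nu_j=(1-p_{jk})\,\nu_j(W_k)=p_{jk}\,\nu_j(W_k^c). \tag{9.1}
$$

By (5.1), $\mathcal E(\mathbf 1_{W_k})\le3\eta\alpha$. Therefore

$$
4\alpha\sum_j(1-p_{jk})\,\nu_j(W_k)\le\sum_j\mathcal E^{r_j}(\mathbf 1_{W_k})\le3\eta\alpha<\frac\alpha N .
$$

Since $\sum_j\nu_j(W_k)\ge1/(2N)$, some label $j$ has $p_{jk}>1/2$. Different wells give different labels, so every label has more than half of its mass in one well.

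Take a label $j$ that gives positive mass to a hub, and let $W_k$ be its well. Then $\nu_j(W_k^c)>0$, and (5.1) gives $\mathcal E^{r_j}(\mathbf 1_{W_k})\le2\alpha\,\nu_j(W_k^c)$. By (9.1), $\operatorname{Gap}(r_j)\le2\alpha/p_{jk}<4\alpha$. This contradiction proves that $\Lambda_N^{\rm lab}\le4\alpha$.

*(b)* Let $Y$ be the union of the wells and $Z$ the union of the hubs. Put $r_k=(1-q)\mathbf 1_{W_k}$ for $k\le N$, and $r_0=1-\sum_kr_k$. By (5.1), $\operatorname{Gap}(r_k)\ge N\alpha$ for $1\le k\le N$.

The function $\pi r_0$ equals a constant $p$ on $Y\cup Z$. If $f$ is centred so that $\int_Yf\,dy=0$, then

$$
\mathcal E^{r_0}(f)\ge\frac{p\alpha}{2v}\int_Z\int_Y(f(x)-f(y))^2\,dy\,dx=\frac{p\alpha}2\left(N\int_Zf^2\,dx+H\int_Yf^2\,dy\right)\ge\frac{N\alpha}2\int f^2r_0\,d\pi .
$$

Hence $\Lambda_{N+1}^{\rm lab}\ge N\alpha/2$.

Finally, consider a partition into at most $M$ regions. There are $M+1$ hubs, so some region $A$ meets two of them in sets of positive measure. If $T\subseteq A$ and $0<\pi(T)\le\pi(A)/2$, the test function $\mathbf 1_T$ gives

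$$
\operatorname{Gap}(A)\le2\sup_{x\in T}P(x,A\setminus T).
$$

If $A\cap Y$ has volume at most $2v$, let $T$ be the lighter of the intersections of $A$ with those two hubs. For $x\in T$, (5.1) gives

$$
P(x,A\setminus T)\le4\alpha+H\eta\alpha\le5\alpha .
$$

Otherwise let $T=A\cap W_k$ for a well that $A$ meets in positive measure. Then $\pi(T)\le\pi(A)/2$, and for $x\in T$,

$$
P(x,A\setminus T)\le N\eta\alpha+2Hq\alpha\le5N\eta\alpha\le5\alpha .
$$

In both cases $\operatorname{Gap}(A)\le10\alpha$. ∎
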